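\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ACE}{\textsc{ACE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Service Chain Embedding with Per-Request Node Capacities\\
Is ETH-Hard to Approximate within $\ell^{1-\eps}$,\\
Even for Large Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A service chain routes traffic through $\ell$ network functions in a prescribed
order. Lukovszki and Schmid gave an $O(\log\ell)$-competitive algorithm for
admitting and embedding a maximum number of service chains in an $n$-node
network whose capacities are at least logarithmic in $\ell$. It spends time
$O(\ell n^\ell)$ per request. Their hardness results need unit capacities, and
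so leave room for a fast algorithm with the same guarantee. We rule this out
under the Exponential Time Hypothesis (ETH), in their model, where a node may
host several functions and its capacity counts the requests that it serves.
If $\ell$ is part of the input, then for every $\eps>0$ no polynomial-time
algorithm, online or offline, achieves ratio $\ell^{1-\eps}$. This holds even if
all requests are identical and all capacities equal any fixed polynomial in
$\ell$. The exponent is tight, since greedy admission is $(\ell+1)$-competitive.
Under the same assumptions, no ratio polylogarithmic in $\ell$ can be achieved
in time $n^{O(\ell^{1-\eps})}$. The main tool is an agreement theorem for long
walks that visit few distinct nodes.
\end{abstract}

\section{Introduction}

A virtualized network runs its firewalls, caches and traffic optimizers as
software on general-purpose servers. A customer asks for a \emph{service chain}:
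a short route from a source to a destination along which $\ell$ such functions
are applied in order. Servers have limited capacity, so the operator has to
choose which requests to admit and which servers to use for them.

Lukovszki and Schmid~\cite{LS} formalized this task as the \emph{Service Chain
Embedding Problem} (SCEP) and its online version (OSCEP). Their algorithm \ACE{}
is $O(\log\ell)$-competitive if all capacities are at least $\log(2\ell+2)$, and
they gave a matching online lower bound. They also gave hardness results for
SCEP with unit capacities. This suggests a picture familiar from virtual circuit
routing: small capacities are hard, and logarithmic capacities remove the
difficulty.

However, \ACE{} finds a chain by inspecting up to $n^\ell$ candidates. One might
hope to replace this search by a shortest path computation. The obstacle is that
a server may host several functions, and a request that returns to a server does
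not occupy it a second time.

\subsection{Paper Scope}

We ask how far the running time of \ACE{} can be improved, and what remains of
its guarantee in polynomial time. We use the model of~\cite{LS}, including its
rule that a node is charged once per request, and treat $\ell$ as part of the
input. Our lower bounds hold for SCEP, and therefore also for OSCEP.

\subsection{Our Contribution}

The two lower bounds below hold even if all requests are identical and all nodes
have the same capacity. This capacity may be $\lceil\log(2\ell+2)\rceil$ or any
fixed polynomial in $\ell$.
\begin{enumerate}
\item Our main result is that, under ETH, no polynomial-time algorithm achieves
ratio $\ell^{1-\eps}$ for any $\eps>0$. For some $\delta=\delta(\eps)>0$, even
time $2^{\poly(\ell)}n^{O(\ell^\delta)}$ is not enough. Under Gap-ETH, the
factor $2^{\poly(\ell)}$ may be replaced by any function of $\ell$
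(Theorem~\ref{thm:main}). To our knowledge, no hardness factor polynomial in
$\ell$ was known in the capacity range of \ACE.

\item Under ETH, for every $\eps>0$ there is a $\delta>0$ such that ratio
$\ell^\delta$ cannot be achieved in time $n^{O(\ell^{1-\eps})}$
(Theorem~\ref{thm:time}). So the exponent $\ell$ in the running time of \ACE{}
is nearly optimal among algorithms with a polylogarithmic ratio.

\item For comparison, we observe that greedy admission achieves ratio $\ell+1$
in polynomial time. With the capacities that \ACE{} needs, ratio
$O((\ell/k)\log\ell)$ is achievable online in time $n^{O(k)}$ for
$1\le k\le\ell$ (Theorem~\ref{thm:upper}). The lower bounds show that both ends
of this trade-off are essentially tight.
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:model} gives the model and discusses earlier work.
Section~\ref{sec:upper} contains the upper bounds. We prove the main result in
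Section~\ref{sec:main} and the bound on the running time in
Section~\ref{sec:time}. Section~\ref{sec:summary} concludes.

\section{Model}\label{sec:model}

The network is an undirected graph with $n$ nodes and hop distance $d$. Each of
the functions $F_1,\dots,F_\ell$ is hosted by a given set of nodes, and these
sets may overlap. A \emph{chain} is a sequence $c=(v_1,\dots,v_\ell)$ in which
$v_i$ hosts $F_i$. We write $V(c)$ for its set of nodes. Given a length bound
$r$, the chain is \emph{feasible} for a request $(s,t)$ if
\[
d(s,v_1)+\sum_{i=1}^{\ell-1}d(v_i,v_{i+1})+d(v_\ell,t)\le r .
\]
Every admitted request is assigned a feasible chain. A node $v$ may belong to
$V(c)$ for at most $\kappa(v)$ admitted requests; forwarding is free. This is
how~\cite{LS} defines capacities, relative loads and the capacity constraints of
its 0-1 program, and the rule is essential for our lower bounds.

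The goal is to admit as many requests as possible. An algorithm has \emph{ratio}
$\rho$ if it always admits at least $\OPT/\rho$ requests, where $\OPT$ is the
offline optimum. In OSCEP, the requests arrive one by one and each decision is
final. Running times are stated up to a factor polynomial in $n$, $\ell$ and the
number of requests. Logarithms are binary, and $[k]=\{1,\dots,k\}$.

Fix any positive integer function $\kappa=\kappa(\ell)$ that is bounded by, and
computable in time, $\poly(\ell)$. An instance is \emph{uniform} if every node
has capacity $\kappa$ and all requests are the same pair $(s,t)$. The lower
bounds hold for each such function, and even if the ratio is required only for
large $\ell$.

For a 3-CNF formula $\Phi$, let $\val(\Phi)$ be the largest fraction of clauses
that one assignment satisfies. \emph{Gap-3SAT$(\gamma,\Delta)$} asks to
distinguish $\val(\Phi)=1$ from $\val(\Phi)<1-\gamma$ when each variable occurs
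in at most $\Delta$ clauses. We use the following statements in the form given
in~\cite{DM}.
\begin{itemize}
\item \emph{ETH}~\cite{IP,IPZ}: for some $\delta_0>0$, 3SAT with $N$ clauses
cannot be decided in time $O(2^{\delta_0N})$.
\item \emph{Gap-ETH}~\cite{Dinur16,MaR}: the same is true of
Gap-3SAT$(\gamma,\Delta)$ for some constants $\gamma>0$ and $\Delta$.
\item \emph{The quasi-linear PCP theorem}~\cite{BS,Dinur07}: for some constants
$\gamma>0$, $\Delta$ and $c_0$, 3SAT with $N_0$ clauses reduces in polynomial
time to Gap-3SAT$(\gamma,\Delta)$ with $O(N_0\log^{c_0}N_0)$ clauses.
\end{itemize}

\subsection{Putting the Model into Perspective}

\ACE{} uses the exponential prices of Awerbuch, Azar and Plotkin~\cite{AAP}.
Even, Medina and Patt-Shamir~\cite{EMP} obtained a polynomial-time online
algorithm with logarithmic ratio for large capacities, and Even, Rost and
Schmid~\cite{ERS} gave an offline approximation algorithm. In those papers every
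application of a function adds to the load, so a cheapest embedding is a
shortest path in a product graph. Our results show that, under ETH, such
guarantees cannot be carried over to the model of~\cite{LS}.

On the hardness side, the reductions in~\cite{LS} start from set packing and
independent set, and rely on unit capacities. Rost and Schmid~\cite{RS} prove
hardness for embedding more general request graphs. Without a length bound,
packing chains amounts to packing set covers, for which Feige, Halld\'orsson,
Kortsarz and Srinivasan~\cite{FHKS} established a logarithmic threshold. Finding
a chain with few distinct nodes is a special case of the minimum label path
problem~\cite{HMS}. In that problem, a path can remember more than the label it
pays for. A chain remembers only its position and its current node, which is
exactly the resource that it pays for. Moreover, one cheap chain does not give
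large throughput.

Our construction builds on two known ideas. Dinur and Manurangsi~\cite{DM}
encode a formula by partial assignments to a few large, random-like sets of
variables, and analyze the encoding through an agreement theorem. They have one
assignment for each set. We have to allow many more assignments than sets, and
recover a solution from their agreement along long walks. The second idea is to
randomize a witness so that one solution becomes many evenly spread ones. It is
due to Feige and Kilian~\cite{FK} and is also used in~\cite{FHKS}. The entropy
increment, trace moment and random sampling arguments below are standard
techniques.

\section{Fast Online Algorithms}\label{sec:upper}

We first record the upper bounds. Part (a) is the usual argument for greedy
packing, and part (b) is a small change to \ACE. Let $\mu=2\ell+2$.

\begin{theorem}\label{thm:upper}
(a) OSCEP has a polynomial-time algorithm with ratio $\ell+1$.
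(b) If all capacities are at least $\log\mu$, then for $1\le k\le\ell$ it has an
algorithm with ratio $1+2\lceil\ell/k\rceil\log\mu$ and running time $n^{O(k)}$.
\end{theorem}
\begin{proof}
Let $A$ be the set of admitted requests, and let $A^*$ be the set of rejected
requests that a fixed optimal solution admits.

(a) Admit a request whenever it has a feasible chain of unsaturated nodes. This
is a shortest path problem in a graph with $\ell$ layers. The optimal chain of
each request in $A^*$ contains a saturated node, and the saturated nodes have
total capacity at most $\ell|A|$. Hence $|A^*|\le\ell|A|$.

(b) A node $v$ with relative load $\lambda_v$ has price $y_v=\mu^{\lambda_v}-1$,
and a chain has price $\sum_{v\in V(c)}y_v$. The proofs of Lemmas~4.1 and~4.2
in~\cite{LS} show that an algorithm that only assigns chains of price at most
$\ell$ respects all capacities and ends with
$\sum_v\kappa(v)y_v\le2\ell|A|\log\mu$. (They need only $|V(c)|\le\ell$.)

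Split the positions into $\lceil\ell/k\rceil$ intervals of length at most $k$.
The \emph{block price} of a chain charges a node once for each interval in which
it occurs. It lies between the price and $\lceil\ell/k\rceil$ times the price.
Dynamic programming over the intervals, the last node and the length so far
finds a feasible chain of least block price in time $n^{O(k)}$. Admit the
request if this block price is at most $\ell$. Prices never decrease, so the
optimal chain of each request in $A^*$ has final price above
$\ell/\lceil\ell/k\rceil$. Summing gives
$|A^*|\,\ell/\lceil\ell/k\rceil\le\sum_v\kappa(v)y_v\le2\ell|A|\log\mu$.
\end{proof}

\section{Hardness for Large Capacities}\label{sec:main}

We reduce from Gap-3SAT$(\gamma,\Delta)$. A satisfying assignment will partition
the hosts into feasible chains with very few distinct nodes each. If the formula
is far from satisfiable, every feasible chain will need many distinct nodes. As
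this gap concerns the total capacity that a request consumes, it does not depend
on $\kappa$.

\subsection{Construction}

Fix $0<\eps<1$ and define the constants
\[
P=\lceil3/\eps\rceil,\qquad J=24P,\qquad T=4\cdot3^J,\qquad q=4T(P+T).
\]
Let $B$ be a sufficiently large power of two, and put
\[
K=B^{52T^2},\qquad U=K^P,\qquad M=UK^2,\qquad \ell=MT,\qquad \tau=K^{-q}.
\]
In the lemmas of this section, ``sufficiently large'' and the constants in
$O(\cdot)$ depend only on $\eps$, $\gamma$ and $\Delta$. Let $\Phi$ be an
instance with $N\ge K^{c_1}$ clauses, for a sufficiently large constant $c_1$.
By adding fresh dummy variables, we regard each clause as a predicate on exactly
three distinct variables.

\paragraph{Groups and points.}
Color the variables greedily with $2\Delta+1$ colors so that the variables of
each clause have distinct colors. Cut each color class into \emph{groups} of
$B-1$ variables, padding with unused variables. There are $h=O(N/B)$ groups. Add
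a \emph{reference point} to each group, so that it consists of $B$
\emph{points}, and let $o(x)$ be the reference point in the group of $x$. A
clause $C$ on $x_1,x_2,x_3$ has six points, namely $x_j$ and $o_j=o(x_j)$ for
$j=1,2,3$. They lie in three different groups.

\paragraph{Letters.}
A \emph{letter} is a pair $(i,k)\in[T]\times[K]$, and $i$ is its \emph{layer}.
Each letter will \emph{select} one point from every group. The \emph{view} of a
letter on $C$ records, for $j=1,2,3$, whether it selects $x_j$, $o_j$ or
neither. In the \emph{ideal model}, all selections are independent and uniform,
so the distribution of the views does not depend on $C$. Fixed selections are
\emph{balanced} if the following holds for every function of the views of at
most $qT$ letters with values in $[-1,1]$: its average over the clauses is
within $\tau$ of its expectation in the ideal model.

\begin{lemma}\label{lem:balanced}
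Balanced selections exist and can be found in time $\poly(N)$.
\end{lemma}
\begin{proof}
Draw the $TKh$ selections uniformly and $6qT$-wise independently. Polynomials
over a field of characteristic two give such a sample space of size $\poly(N)$.
Fix $qT$ letters and one of their $27^{qT}$ joint views. Each clause has this
joint view with the ideal probability. These events are independent for two
clauses without a common group, and a clause shares a group with at most
$3B\Delta$ clauses. The fraction of clauses with this view therefore has
variance at most $3B\Delta/N$. By Chebyshev's inequality, the probability that
some such fraction deviates from its mean by more than $\tau/27^{qT}$ is at most
\[
(TK)^{qT}\,27^{3qT}\cdot\frac{3B\Delta}{N\tau^2}<1 .
\]
We try every point of the sample space and check all these fractions.
\end{proof}

\paragraph{The network.}
Fix balanced selections. For each letter and each vector in $\{0,1\}^h$, indexed
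by the groups, create a node. A node $u$ \emph{sees} the points that its letter
selects. For such a point $p$, its bit $u(p)$ is the entry of its vector at the
group of $p$. A node $u$ in layer $i<T$ and a node $v$ in layer $i+1$ \emph{pass
the test} of a clause $C$ if:
\begin{enumerate}
\item[(A)] $u(p)=v(p)$ for every point $p$ of $C$ that both see; and
\item[(B)] if $u$ sees $x_1,x_2,x_3$ and $v$ sees $o_1,o_2,o_3$, then the values
$u(x_j)\oplus v(o_j)$, $j=1,2,3$, satisfy $C$.
\end{enumerate}
Join $u$ and $v$ if they pass all tests. Join every node of layer $T$ to every
node of layer $1$. Add two nodes $s$ and $t$, which host nothing and are
adjacent to all other nodes. Then $n=TK2^h+2=2^{O(N/B)}$.

\paragraph{Functions and requests.}
A \emph{word} is an element $\omega\in[K]^T$, and its letters are the pairs
$(i,\omega_i)$. Every list $\Omega=(\omega^1,\dots,\omega^M)$ of words defines a
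uniform instance $I_\Omega$. For $j\in[M]$ and $i\in[T]$, the function
$F_{(j-1)T+i}$ is hosted by the nodes with letter $(i,\omega^j_i)$. The length
bound is $r=\ell+1$, and there are $\kappa2^h$ requests $(s,t)$. Consecutive
functions are hosted in different layers, so each of the $\ell+1$ distances
along a route is at least one. Hence a chain is feasible if and only if its
consecutive nodes are adjacent.

\subsection{Analysis}

Lemma~\ref{lem:yes} treats satisfiable formulas. The other direction takes four
lemmas. Suppose that $U$ nodes suffice to follow most words. Since $U$ is much
larger than $K$, a node may know several letters of the word in advance.
Lemma~\ref{lem:graph} finds a scale at which this knowledge is of little use,
and extracts a graph in which the letters at a random neighbor are hard to
predict. Lemmas~\ref{lem:trace} and~\ref{lem:decode} turn this graph into an
almost satisfying assignment. Lemma~\ref{lem:no} then replaces the set of all
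words by a list that is only slightly longer than $U$.

\begin{lemma}\label{lem:yes}
If $\Phi$ is satisfiable, then $\OPT(I_\Omega)=\kappa2^h$ for every $\Omega$.
\end{lemma}
\begin{proof}
Extend a satisfying assignment $\varphi$ by the value $0$ on reference points.
Fix a mask $y\in\{0,1\}^h$. For every letter, choose the node $u$ with
$u(p)=\varphi(p)\oplus y_g$ for the selected point $p$ of each group $g$. Chosen
nodes in consecutive layers pass all tests, because the mask cancels in (B). So
the chosen nodes give a feasible chain. Different masks choose different nodes
for every letter. We obtain $2^h$ node-disjoint chains, and each serves $\kappa$
requests.
\end{proof}

A \emph{run} for a word $\omega$ is a sequence of nodes $u_1,\dots,u_T$ in which
$u_i$ has letter $(i,\omega_i)$. Two nodes in consecutive layers are
\emph{nearly adjacent} if they fail at most a $1/K$ fraction of the tests. A set
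$Y$ of nodes \emph{supports} $\omega$ if it contains a run for $\omega$ whose
consecutive nodes are nearly adjacent.

We now define the graph that we want to extract. Put $\theta=8K^{-1/2}$. A
\emph{test graph} is a nonempty bipartite graph with positive edge weights and
no isolated vertices. Random neighbors are drawn in proportion to these weights.
For some $1\le w<T$, every vertex $z$ carries a set of $w$ letters. It
\emph{sees} the points that all of these letters select, and it holds a bit
$z(p)$ for each point $p$ that it sees. Thus (A) and (B) define the test of a
clause for an edge, with the left endpoint in the role of $u$. We require the
following.
\begin{enumerate}
\item[(T1)] There are at most $2K^{P+T}$ vertices, and no letter occurs on both
sides.
\item[(T2)] For every vertex and every letter, a random neighbor of the vertex
carries the letter with probability at most $\theta$.
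\item[(T3)] Every edge fails at most a $T/K$ fraction of the tests.
\end{enumerate}

\begin{lemma}\label{lem:graph}
If a set of at most $U$ nodes supports at least half of all words, then a test
graph exists.
\end{lemma}
\begin{proof}
Fix a supporting run for every supported word. Let $\omega$ be a uniformly
random supported word, with run $u_1,\dots,u_T$. The entropies satisfy
$H(\omega)\ge T\log K-1$ and $H(u_i)\le P\log K$.

\emph{Choosing a scale.} For $3^J<i\le3\cdot3^J$ and $0\le j\le J$, let
$W_j(i)\subseteq[T]$ be the interval of $3^j$ layers centered at $i$. For $j<J$
put
\[
e_j(i)=H(u_i\mid\omega_{W_j(i)})-H(u_i\mid\omega_{W_{j+1}(i)})\ge0 .
\]
For each $i$, these numbers sum to at most $P\log K$. Therefore
\[
\sum_{j=0}^{J-1}\ \sum_{3^J<i\le2\cdot3^J}\bigl(e_j(i)+e_j(i+3^j)\bigr)
\le3\cdot3^JP\log K .
\]
There are $J3^J$ summands. So for some $i$ and $j$, with $w=3^j$, we have
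$e_j(i)+e_j(i+w)\le\frac18\log K$. Consider the adjacent intervals $L=W_j(i)$
and $R=W_j(i+w)$, and the random variables
\[
a=(u_i,\omega_L),\qquad b=(u_{i+w},\omega_R).
\]
From $H(\omega_{L\cup R})\ge2w\log K-1$ we get
$H(\omega_R\mid\omega_L)\ge w\log K-1$. Since $L\cup R\subseteq W_{j+1}(i)$, the
mutual information of $u_i$ and $\omega_R$ given $\omega_L$ is at most $e_j(i)$.
The same argument applies with the sides exchanged, so
\[
H(\omega_R\mid a)\ge w\log K-1-e_j(i),\qquad
H(\omega_L\mid b)\ge w\log K-1-e_j(i+w).
\]

\emph{Discarding predictable pairs.} Define the random variables
$Z=\log(K^w\Pr[\omega_R\mid a])$ and $Z'=\log(K^w\Pr[\omega_L\mid b])$, where
the probabilities are evaluated at the realized values. Both are functions of
$(a,b)$. We have $\E Z\le1+e_j(i)$ and $\E2^{-Z}\le1$. By Jensen's inequality,
$\E\max(-Z,0)\le\log(1+\E2^{-Z})\le1$. Thus $\E\max(Z,0)\le2+e_j(i)$, and
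likewise $\E\max(Z',0)\le2+e_j(i+w)$. Markov's inequality gives
\[
\Pr\bigl[\max(Z,Z')>\tfrac12\log K\bigr]\le\frac14+\frac8{\log K}\le\frac12 .
\]
Take the values of $a$ as left vertices and the values of $b$ as right vertices.
Make each possible pair $(a,b)$ with $Z,Z'\le\frac12\log K$ an edge, weighted by
its probability. The total weight is at least $1/2$. Repeatedly delete a vertex
whose remaining incident weight is less than one eighth of its original
probability. This removes weight at most $1/8$ for each side, so a nonempty
graph remains.

\emph{Checking the requirements.} A vertex $a=(u_i,\omega_L)$ carries the
letters of $\omega_L$. They include the letter of $u_i$, so $a$ can take its
bits from $u_i$. Right vertices are treated in the same way. Each side has at
most $UK^w$ vertices, and $L\cap R=\emptyset$, which gives (T1).

Fix a left vertex $a$ and a letter. At most $K^{w-1}$ values of $\omega_R$
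contain the letter. Each of them that occurs on an edge at $a$ has probability
at most $K^{1/2-w}$ given $a$. So the edges from $a$ to vertices with this
letter have weight at most $K^{-1/2}\Pr[a]$, out of at least $\Pr[a]/8$.
Together with the symmetric argument, this gives (T2).

Every edge $(a,b)$ comes from a supporting run. For all but a $T/K$ fraction of
the clauses $C$, all consecutive pairs of this run pass the test of $C$. Fix
such a clause. If $a$ sees a point $p$ of $C$, then by (A) all nodes of the run
in $L$ hold the bit $a(p)$. The same is true of $b$ and $R$. The last node in
$L$ and the first node in $R$ pass the test of $C$, and hence so do $a$ and $b$.
This gives (T3).
\end{proof}

Fix a test graph. Let $\Pi$ be the transition matrix of its random walk, and let
$\pi$ be the stationary distribution proportional to the weighted degrees. Inner
products and operator norms refer to $L^2(\pi)$, on which $\Pi$ is self-adjoint
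with norm one. Put
\[
\beta=B^{-w}\ge B^{-T},\qquad \nu=K^{-1/(4T)}=B^{-13T}.
\]
Note that $\theta$, $\tau$ and $T/K$ are all $O(\nu)$.

Let $C$ be a uniformly random clause. Fix one of the six positions in a clause,
and let $p$ be the point of $C$ in this position. Let $\xi(z)$ be the indicator
that $z$ sees $p$, and let $X$ be the diagonal matrix with entries $\xi(z)$. In
the ideal model, $\xi(z)$ has mean $\beta$. The next lemma says that forcing an
inner vertex of a walk to see $p$ is almost the same as multiplying by $\beta$.

\begin{lemma}\label{lem:trace}
The operator $S=\Pi X\Pi-\beta\Pi^2$ satisfies $\E_C\|S\|=O(\nu)$.
\end{lemma}
\begin{proof}
The operator $S=\Pi(X-\beta I)\Pi$ is self-adjoint and $q$ is even. So
\[
\|S\|^q\le\operatorname{tr}S^q
=\sum_{z_0}\E\Bigl[\mathbf 1[z_{2q}=z_0]
\prod_{j=1}^q\bigl(\xi(z_{2j-1})-\beta\bigr)\Bigr],
\]
where the expectation is over a random walk $z_0,\dots,z_{2q}$ from $z_0$. Call
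the walk \emph{linked} if each of its $q$ odd terms shares a letter with another
odd term. If it is not linked, the product has expectation zero in the ideal
model. By balance, its average over $C$ is then at most $\tau$ in absolute
value. For a linked walk we bound the product by one.

Call an odd term \emph{old} if it shares a letter with an earlier odd term, and
\emph{new} otherwise. New terms have pairwise disjoint sets of letters. In a
linked walk, every new term therefore shares a letter with an old term, and one
old term can serve at most $w$ new terms. So at least $q/(w+1)\ge q/T$ terms are
old. By (T2), an odd term is old with probability at most $qT\theta$, whatever
the walk before it. Hence the walk is linked with probability at most
$2^q(qT\theta)^{q/T}=O(K^{-q/(2T)})$.

By (T1), there are at most $2K^{P+T}=2K^{q/(4T)}$ choices of $z_0$. Thus
\[
\E_C\|S\|^q\le2K^{q/(4T)}\bigl(O(K^{-q/(2T)})+\tau\bigr)=O(\nu^q),
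\]
and Jensen's inequality completes the proof.
\end{proof}

We can now decode an assignment from the neighbors of a single vertex.

\begin{lemma}\label{lem:decode}
If a test graph exists, then $\val(\Phi)\ge1-O(B^{-T})$.
\end{lemma}
\begin{proof}
\emph{Nearby vertices agree.} For $k\in\{2,3\}$, take a stationary walk with $k$
steps, independent of $C$. Let $D_k$ be the event that both of its ends see $p$
and hold different bits for it. We claim that
\begin{equation}\label{eq:agree}
\Pr[D_k]=O(\nu/\beta^2).
\end{equation}
Let $f_0$ and $f_1$ be the indicators of the vertices that see $p$ and hold the
bit $0$ and $1$, respectively. Then $\Pr[D_k\mid C]=2\langle f_0,\Pi^kf_1\rangle$.
The quantity $\langle f_0,(\Pi X)^{k-1}\Pi f_1\rangle$ is the probability that
the whole walk sees $p$, starts with bit $0$ and ends with bit $1$. In that
event one of its edges violates (A). By (T3), this quantity is at most $3T/K$ on
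average over $C$. Moreover,
\[
\Pi X\Pi=\beta\Pi^2+S,\qquad
\Pi X\Pi X\Pi=\beta^2\Pi^3+\beta\Pi S+SX\Pi .
\]
As $f_0$, $f_1$, $X$ and $\Pi$ have norm at most one, we obtain
$\beta^{k-1}\E_C\langle f_0,\Pi^kf_1\rangle\le3T/K+2\E_C\|S\|$. Now
\eqref{eq:agree} follows from Lemma~\ref{lem:trace}.

\emph{The assignment.} Draw $z$ from $\pi$ conditioned on the right side. Let
$z'$ and $a$ be independent random neighbors of $z$, and let $b$ be a random
neighbor of $a$. By reversibility, $(z',z,a)$ and $(z',z,a,b)$ are stationary
walks conditioned on an event of probability $1/2$. Let $\psi_z$ give each point
the bit that $z'$ is more likely to hold for it given $z$, with ties broken
arbitrarily. Define
\[
\varphi_z(x)=\psi_z(x)\oplus\psi_z(o(x)).
\]
This assignment does not depend on $C$.

Let $\eta=\Pr[z'\text{ sees }p\mid z,C]$. By (T2), two independent neighbors
$z',z''$ of $z$ share a letter with probability at most $w\theta$. If they do
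not, then $(\xi(z')-\beta)(\xi(z'')-\beta)$ has ideal expectation zero. Hence
$\E(\eta-\beta)^2\le w\theta+\tau$, and $\Pr[\eta<\beta/2]=O(\nu/\beta^2)$.
Given $z$ and $C$ with $\eta\ge\beta/2$, the vertex $z'$ sees $p$ and holds
$\psi_z(p)$ with probability at least $\beta/4$, independently of $a$ and $b$.
Say that a vertex \emph{errs} at $p$ if it sees $p$ and its bit is not
$\psi_z(p)$. Then
\begin{equation}\label{eq:err}
\Pr[a\text{ or }b\text{ errs at }p]
\le O(\nu/\beta^2)+\frac4\beta\cdot2\bigl(\Pr[D_2]+\Pr[D_3]\bigr)
=O(\nu/\beta^3).
\end{equation}

\emph{Most clauses are tested.} Say that $(a,b)$ \emph{covers} $C$ if $a$ sees
$x_1,x_2,x_3$ and $b$ sees $o_1,o_2,o_3$. The vertices $a$ and $b$ have no
common letter, so the ideal probability of this event is $\beta^6$. Let $\eta'$
be its probability given $z$ and $C$. By (T1) and (T2), two copies of $(a,b)$
drawn independently given $z$ share a letter with probability at most
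$2w\theta$. As before, $\E(\eta'-\beta^6)^2\le2w\theta+\tau$, and so
$\Pr[\eta'<\beta^6/2]=O(\nu/\beta^{12})$.

Suppose that $\varphi_z$ violates $C$ and $(a,b)$ covers $C$. Then either the
edge $(a,b)$ violates (B), or one of $a,b$ errs at one of the six points of $C$.
By (T3) and \eqref{eq:err}, this happens with probability $O(\nu/\beta^3)$.
Consequently,
\[
\Pr[\varphi_z\text{ violates }C]
\le O(\nu/\beta^{12})+\frac2{\beta^6}\cdot O(\nu/\beta^3)=O(B^{-T}).
\]
Some choice of $z$ does at least as well as this average.
\end{proof}

It remains to choose the list of words. A union bound over all sets of $U$ nodes
would make its length depend on $n$. We avoid this by describing each set
through a short sketch.

\begin{lemma}\label{lem:no}
If $\val(\Phi)<1-\gamma$, then there is a list $\Omega$ such that every feasible
chain of $I_\Omega$ has more than $U$ distinct nodes. For this list,
$\OPT(I_\Omega)\le\kappa2^h\cdot TK/U$.
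\end{lemma}
\begin{proof}
Let $Y$ be a set of at most $U$ nodes other than $s$ and $t$. As $B$ is large,
Lemmas~\ref{lem:graph} and~\ref{lem:decode} show that $Y$ supports fewer than
half of the words.

Sample $m=\lceil3K\ln U\rceil$ clauses independently. Two nodes in consecutive
layers that are not nearly adjacent pass all sampled tests with probability at
most $e^{-m/K}\le U^{-3}$. So we can fix a sample such that every pair in $Y$
that passes the sampled tests is nearly adjacent. The \emph{sketch} of $Y$ lists
the truth tables of these $m$ clauses. For every node in $Y$, it also lists its
letter and, for each of the $6m$ sampled points, its bit or the symbol
``unseen''. It does not name the clauses or the points. A sketch has
$O(UK\log K)$ bits.

Say that the sketch \emph{accepts} a word if $Y$ contains a run for the word
whose consecutive nodes pass the sampled tests. This can be decided from the
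sketch alone. Every accepted word is supported by $Y$, so fewer than half of the
words are accepted.

Choose the $M$ words of $\Omega$ independently and uniformly. The probability
that the sketch of some $Y$ accepts all of them is at most
$2^{O(UK\log K)}2^{-UK^2}<1$. Fix a list for which no sketch does. A feasible
chain $c$ consists of runs for all $M$ words, and consecutive nodes of these
runs pass every test. If $|V(c)|\le U$, the sketch of $V(c)$ would accept all
$M$ words. Hence $|V(c)|>U$. The bound on $\OPT$ follows because the hosts have
total capacity at most $\kappa TK2^h$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $0<\eps<1$ there is a $\delta>0$ such that the following hold for SCEP
and OSCEP, even on uniform instances.
\begin{enumerate}
\item[(a)] Under ETH, no algorithm achieves ratio $\ell^{1-\eps}$ in time
$2^{\poly(\ell)}n^{O(\ell^\delta)}$.
\item[(b)] Under Gap-ETH, no algorithm achieves ratio $\ell^{1-\eps}$ in time
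$f(\ell)\,n^{O(\ell^\delta)}$, for any function $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\ell=TK^{P+2}$ and $\eps P\ge3$, we have
$\ell^{1-\eps}\le TK^{P-1-2\eps}$. For large $B$, the gap between
Lemmas~\ref{lem:yes} and~\ref{lem:no} is therefore
\[
\frac U{TK}=\frac{K^{P-1}}T\ge2\ell^{1-\eps}.
\]
Given an algorithm with ratio $\ell^{1-\eps}$, run it on $I_\Omega$ for each of
the $K^\ell$ lists $\Omega$. Accept $\Phi$ if it admits at least
$\kappa2^h/\ell^{1-\eps}$ requests every time. By the two lemmas, this decides
Gap-3SAT$(\gamma,\Delta)$.

Put $\delta=1/(104T^2(P+2))$, so that $\ell^\delta=O(\sqrt B)$. As
$n=2^{O(N/B)}$, an algorithm with running time $f(\ell)n^{O(\ell^\delta)}$ leads
to total time
\[
f(\ell)\cdot2^{\poly(\ell)}\cdot\poly(N)\cdot2^{O(N/\sqrt B)},
\]
where the hidden constants do not depend on $B$.

For (b), take $B$ to be a large constant. Then $\ell$ is constant, and the total
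time is $O(2^{\delta_0N})$ for any prescribed $\delta_0>0$. For (a), apply the
quasi-linear PCP theorem to a formula with $N_0$ clauses, and take
$B=\Theta(\log^{2c_0+2}N)$. Then $K$ and $\ell$ are polylogarithmic in $N$, and
$N/\sqrt B=o(N_0)$. The total time is $2^{o(N_0)}$. In both cases, the
requirement $N\ge K^{c_1}$ holds for all large $N$.
\end{proof}

\textbf{Remarks.}
The hard chains are short: in (a), $\ell$ is polynomial in $\log\log n$. The
proof counts only total capacity. It therefore also excludes algorithms that
achieve ratio $\rho$ while exceeding capacities by a factor $\rho'$, whenever
$\rho\rho'\le\ell^{1-\eps}$. Randomized algorithms are excluded under the
randomized versions of the hypotheses. Indeed, an algorithm with expected value
at least $\OPT/\rho$ exceeds $\OPT/(2\rho)$ with probability at least
$1/(2\rho)$, so $\poly(\ell)$ repetitions for each list suffice.

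\section{Near-Optimality of the Running Time}\label{sec:time}

Theorem~\ref{thm:main} leaves open whether the guarantee of \ACE{} can be
obtained in time $n^{\sqrt\ell}$, say. We exclude this with a simpler reduction,
again based on masking.

A \emph{label cover} instance is a bipartite multigraph with edge set $E$, an
alphabet for each side, and a map from left labels to right labels for each
edge. A labeling satisfies an edge if its map sends the label of the left
endpoint to the label of the right endpoint. Moshkovitz and Raz~\cite{MR} reduce
3SAT with $N$ clauses to label cover with perfect completeness, soundness error
$\sigma$, size $N^{1+o(1)}\poly(1/\sigma)$ and alphabets of size
$2^{\poly(1/\sigma)}$. We use the case in which $1/\sigma$ is a small power of
$N$: for every $0<\zeta<1$ there are an $\alpha>0$ and a reduction, running in
time $2^{O(N^\zeta)}$, with the following properties for large $N$. It produces
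at most $N^{1+\zeta}$ edges and alphabets of size at most $2^{N^\zeta}$. If the
formula is satisfiable, all edges can be satisfied. Otherwise, at most an
$N^{-\alpha}$ fraction can be satisfied.

\begin{theorem}\label{thm:time}
Under ETH, for every $0<\eps<1$ there is a $\delta>0$ such that no algorithm for
SCEP or OSCEP achieves ratio $\ell^\delta$ in time $n^{O(\ell^{1-\eps})}$, even
on uniform instances.
\end{theorem}
\begin{proof}
Apply the reduction with $\zeta=\eps/6$, remove isolated vertices, and put
$D=\lceil N^{3\zeta}\rceil$. At most $N^{1-2\zeta}$ left vertices have degree
above $D$. We try all of their at most $2^{N^{1-\zeta}}$ labelings. For each
guess, we split these vertices into vertices of degree one, which may only take
the guessed label. If the formula is satisfiable, some guess gives a satisfiable
instance. Otherwise, every guess gives an instance of value at most
$N^{-\alpha}$.

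Fix a guess. For a left vertex $a$, let $\Gamma(a)$ be its set of at most $D$
neighbors. Let $R_a$ be the set of labelings of $\Gamma(a)$ for which some
allowed label of $a$ satisfies all edges at $a$. Let $\mathbb F$ be the field of
size $2^{\lceil N^\zeta\rceil}$. Identify the right vertices with distinct
elements of $\mathbb F$, and do the same with the right labels.

For each vertex $v$, create two classes $v^0$ and $v^1$ of network nodes. Each
class has one node for each of the $Q=|\mathbb F|^D$ polynomials of degree less
than $D$ over $\mathbb F$. For every edge $(a,b)$ and $i\in\{0,1\}$, join
$y\in a^i$ to $y'\in b^i$ if $y(b)=y'(b)$. For a left vertex $a$, join
$y\in a^0$ to $y'\in a^1$ if the restriction of $y'-y$ to $\Gamma(a)$ lies in
$R_a$. For all right vertices $b$ and $b'$, possibly equal, join all of $b^1$ to
all of $(b')^0$. Add nodes $s$ and $t$ adjacent to all others.

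The functions come in blocks of four, one block for each edge $(a,b)$. The
functions of this block are hosted by $b^0,a^0,a^1,b^1$, in that order. Thus
$\ell=4|E|$. Let $r=\ell+1$ and issue $\kappa Q$ requests $(s,t)$. Again, a
chain is feasible if and only if its consecutive nodes are adjacent.

Suppose that a labeling satisfies all edges. For a right vertex $b$, let $p_b$
be the constant polynomial equal to its label. For a left vertex $a$, let $p_a$
be a polynomial of degree less than $D$ that interpolates the labels on
$\Gamma(a)$. For any polynomial $y$ of degree less than $D$, using $y$ in every
class $v^0$ and $y+p_v$ in every class $v^1$ gives a feasible chain. These $Q$
chains are node-disjoint, so $\OPT=\kappa Q$.

Now suppose that the value is at most $N^{-\alpha}$, and put $W=N^{\alpha/4}$.
Give each node of $v^0\cup v^1$ the weight $\deg(v)/|E|$. The total weight is
$4Q$. We claim that $V(c)$ has weight more than $W$ for every feasible chain
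$c$. Let $n_v$ be the number of nodes of $V(c)$ in $v^0\cup v^1$. The weight of
$V(c)$ is the average of $n_a+n_b$ over the edges $(a,b)$. If it is at most $W$,
then at least half of the edges have $n_a+n_b\le2W$, and hence $n_an_b\le W^2$.

Independently for each $v$, pick uniformly random nodes
$y^0_v\in v^0\cap V(c)$ and $y^1_v\in v^1\cap V(c)$. There are at most $n_v^2/4$
choices. Give a right vertex $b$ the label $(y^1_b-y^0_b)(b)$. Give a left
vertex $a$ a label witnessing that the restriction of $y^1_a-y^0_a$ lies in
$R_a$. Where this is impossible, use any allowed label. An edge $(a,b)$ is
satisfied whenever the four nodes picked for $a$ and $b$ are those that $c$ uses
in its block. This has probability at least $16/(n_an_b)^2$. The expected
fraction of satisfied edges is thus at least $8/W^4>N^{-\alpha}$, a
contradiction. This proves the claim, and so $\OPT\le4\kappa Q/W$.

Put $\delta=\alpha/9$. For large $N$ we have $\ell\le N^2$ and
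$W/4>\ell^\delta$. An algorithm with ratio $\ell^\delta$ therefore distinguishes
the two cases. Since $\log n=O(N^{4\zeta})$, its running time is
\[
n^{O(\ell^{1-\eps})}=2^{O(N^{4\zeta+(1+\zeta)(1-\eps)})}\le2^{O(N^{1-\zeta})}.
\]
Running it for every guess decides 3SAT in time $2^{o(N)}$, contrary to ETH.
\end{proof}

\section{Summary and Conclusion}\label{sec:summary}

With logarithmic capacities, not knowing the future costs only a factor
$O(\log\ell)$ in service chain embedding~\cite{LS}. We showed that limited
computation costs much more when a node is charged once per request. Under ETH,
no polynomial-time algorithm improves the exponent in the ratio $\ell+1$ of
greedy admission, even offline and with capacities polynomial in $\ell$. Under
the same hypothesis, the guarantee of \ACE{} cannot be obtained in time
$n^{O(\ell^{1-\eps})}$.

Our results are asymptotic in $\ell$, and the proof of Theorem~\ref{thm:main}
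gives a $\delta$ that is exponentially small in $1/\eps$. The middle of the
trade-off remains open. For $0<x<1$, Theorem~\ref{thm:upper} gives ratio
$O(\ell^{1-x}\log\ell)$ in time $n^{O(\ell^x)}$, and we do not know whether the
exponent $1-x$ is optimal.

\end{document}
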